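\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2cm]{geometry}

\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{An elementary proof of the optimality of Neyman allocation\\ for personalized treatment rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two-armed trials in which a linear regression is fitted in each arm, and future patients receive the treatment with the larger fitted response. Azriel, Rinott and Posch showed that allocating in proportion to the error standard deviations, regardless of the covariates, minimizes the regret up to a term of order $n^{-3/2+\epsilon}$. We give a short, self-contained proof. It consists of one deterministic Lipschitz inequality for the loss, Lindeberg's replacement argument, and the completion of a square. The proof needs four moments of the errors and gives the remainder $n^{-3/2}\log n$. The underlying approximation of the regret holds for any numbers of treatments and covariates. We also show that the remainder is uniform over all designs when the regret is of exact order $1/n$, and that otherwise it need not be.
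\end{abstract}

\section{Introduction}

We consider a clinical trial whose purpose is to learn which treatment is best for a patient with given covariates. The subjects are a random sample from the population, and the experimenter may let the allocation probabilities depend on their covariates. A design is judged by its regret, the expected response that a future patient loses by following the estimated rule instead of the best one.

\citet{ARP}, referred to below as ARP, solved this design problem for two treatments with linear regressions. Their main result (Theorem 4.6 in the arXiv version, whose numbering we use) concerns the allocation of \citet{Neyman}, which ignores the covariates. It says that this allocation minimizes the limit of $n$ times the regret, and that no design improves on it by more than $Cn^{-3/2+\epsilon}$. The difficult step is to compare the regret with the \emph{ideal regret}, in which the estimators are exactly normal.

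The proof of ARP is the only one we know of. It fixes the covariates of the future patient and approximates the probability of a wrong decision, first conditionally on the trial covariates and then unconditionally. At both stages, patients near the decision boundary and far from it are treated separately. The tools are the Berry--Esseen theorem, a matrix Chernoff bound, Hoeffding's inequality and large deviation bounds. The argument is given for one covariate, and is then adapted to several covariates and to several treatments.

We average over the future patient first. The loss then becomes a deterministic function $L$ of the error in the coefficients, and near the origin
\begin{equation}\label{eq:lip}
|L(u)-L(v)|\le C(|u|+|v|)\,|u-v|.
\end{equation}
This inequality is used twice: to replace the least squares error by a sample mean, and to replace the sample mean by a normal vector. The resulting proof has no conditioning, no division into near and far patients, and none of the four tools above. It covers all numbers of treatments and covariates at once. The normal approximation that it needs is proved here from Taylor's formula.

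The ingredients have precedents. The case $v=0$ of \eqref{eq:lip} is the usual bound for plug-in rules under a margin condition; see \citet{AT} and, for treatment rules, \citet{QM}. \citet{ZVS} show that averaging makes the regret in linear optimization locally quadratic. They assume a Lipschitz density, whereas here the density is only bounded and $L$ need not have a quadratic expansion. The replacement argument is due to \citet{Lindeberg}, and smoothing by the normal summands already inserted is a known device, used for example by \citet{Bolthausen} and \citet{Zhai}. For Lipschitz test functions, \citet{GMS} obtain the rate of our Lemma \ref{lem:clt} by Stein's method. The ideal regret, the optimality result and the limit formulas are due to ARP. Our contribution is the reduction to \eqref{eq:lip}, together with the results on uniformity described next.

The statement of ARP chooses the constant $C$ before the design, while their proof gives a constant that depends on the design. We treat both readings. The design-dependent version is proved with no further hypothesis. The uniform version is proved whenever the regret is of exact order $1/n$, which is the situation ARP describe after their theorem. A counterexample shows that it is false if this condition is simply dropped.

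Section \ref{sec:problem} sets out the model and Section \ref{sec:ideal} compares the regret with the ideal regret. The main theorem is in Section \ref{sec:two}. Section \ref{sec:K} gives the limit for $K$ treatments, and Section \ref{sec:discussion} contains closing remarks. All proofs are in the Appendix.

\section{Problem setting}\label{sec:problem}

There are $K$ treatments $T_1,\ldots,T_K$. The covariate vector $X$ has a bounded density $f$ that vanishes outside $[0,1]^p$. Write $z=z(x)=(1,x^\top)^\top$. Under $T_k$ the response is $Y=g_k(X)+\ve$, where $g_k(x)=\alpha_k+\beta_k^\top x=\gamma_k^\top z$ and, for some $\kappa\ge3$,
\begin{equation}\label{eq:model}
E(\ve\mid X,T_k)=0,\qquad E(\ve^2\mid X,T_k)=\sigma_k^2>0,\qquad E(\ve^4\mid X,T_k)\le\kappa\sigma_k^4 .
\end{equation}
The last condition replaces the conditional moment generating function that ARP assume, and use uniformly in $X$.

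A \emph{design} $\pi$ consists of nonnegative functions $\pi_1,\ldots,\pi_K$ that sum to one and satisfy $\nu_k:=E\pi_k(X)>0$. The $n$ subjects are independent, and subject $i$ receives $T_k$ with probability $\pi_k(X_i)$. Let $\widehat g_k=\widehat\gamma_k^\top z$ be the least squares fit in arm $k$, and let $\widehat\delta(x)=\arg\max_k\widehat g_k(x)$. Ties are always resolved in favor of the smallest index. If some arm has a singular design matrix, the treatment is chosen uniformly at random. Only Theorem \ref{thm:main}(iii) depends on this last convention. The regret is
\[
R(\pi):=E\big[\max_kg_k(X)-g_{\widehat\delta(X)}(X)\big],
\]
where $X$ belongs to a future patient, independent of the trial.

Throughout, $n\ge2$, and $|\cdot|$ is the Euclidean norm (the Frobenius norm for matrices). The letter $C$ denotes constants that depend only on the model and, when a design is involved, on a lower bound for $\min_k\nu_k$.

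\section{The regret and the ideal regret}\label{sec:ideal}

For $u=(u_1,\ldots,u_K)\in\R^d$, where $d=K(p+1)$, let
\[
\delta_u(x):=\arg\max_k\,(\gamma_k+u_k)^\top z,\qquad L(u):=E\big[\max_kg_k(X)-g_{\delta_u(X)}(X)\big].
\]
Thus $L(u)$ is the loss caused by an error $u$ in the coefficients. It is bounded and does not depend on the design. The design enters through the matrices $A_k:=E[\pi_k(X)z(X)z(X)^\top]$, which are $\nu_kQ_k$ in the notation of ARP. The first lemma says that thin slabs have small probability, and the second deduces \eqref{eq:lip}.

\begin{lemma}\label{lem:slab}
There is a constant $C_0$ such that $P(|a^\top z(X)|\le t)\le C_0t/|a|$ for all $a\ne0$ and $t\ge0$. Consequently, the eigenvalues of $A_k$ are at least $\nu_k^3/(8C_0^2)$.
\end{lemma}

\begin{lemma}\label{lem:lip}
There is $r\in(0,1]$ such that \eqref{eq:lip} holds whenever $|u|,|v|\le r$.
\end{lemma}

This much regularity suffices for a quantitative central limit theorem. Let $Z$ be a standard normal vector in $\R^d$, independent of everything else.

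\begin{lemma}\label{lem:clt}
Let $\xi_1,\ldots,\xi_n$ be iid vectors in $\R^d$ with mean zero and identity covariance, and let $W=n^{-1/2}\sum_i\xi_i$. If $|h(u)-h(v)|\le(|u|+|v|)|u-v|$ for all $u,v$, then
\[
|Eh(W)-Eh(Z)|\le C_d\,E|\xi_1|^4\,\frac{\log n}{\sqrt n},
\]
where $C_d$ depends only on $d$.
\end{lemma}

Let $\Sigma$ be block diagonal with blocks $\Sigma_k:=\sigma_k^2A_k^{-1}$. The \emph{ideal regret} is the expected loss when the estimation error has its limiting normal distribution:
\[
R_I(\pi):=EL(G),\qquad G:=\Sigma^{1/2}Z/\sqrt n .
\]
By Fubini's theorem this agrees with the definition in ARP. The next result sharpens their Theorems 4.3 (for $K=2$) and 5.1 (for $p=1$).

\begin{theorem}\label{thm:approx}
For any $K$, $p$ and $\eta>0$ there is $C$ such that every design with $\min_k\nu_k\ge\eta$ satisfies
\[
|R(\pi)-R_I(\pi)|\le\frac{C\log n}{n^{3/2}} .
\]
\end{theorem}

\section{The case of two treatments}\label{sec:two}

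\subsection{Asymptotic regret and optimal design}

Let $K=2$, $\Delta:=g_2-g_1$ and $V(x):=z^\top(\Sigma_1+\Sigma_2)z$. Since $(G_2-G_1)^\top z$ is $N(0,V(x)/n)$,
\begin{equation}\label{eq:RI}
R_I(\pi)=\int|\Delta(x)|\,\Phi\left(-\frac{\sqrt n\,|\Delta(x)|}{\sqrt{V(x)}}\right)f(x)\,dx ,
\end{equation}
where $\Phi$ is the standard normal distribution function. The Neyman allocation is $\pi_k^0(x):=\sigma_k/(\sigma_1+\sigma_2)$.

\begin{lemma}\label{lem:V}
The design $\pi^0$ minimizes $V(x)$ for every $x$, and hence minimizes $R_I$ for every $n$.
\end{lemma}

If $\beta_1=\beta_2$, then $\Delta$ is constant, and $nR(\pi)\to0$ by \eqref{eq:RI} and Theorem \ref{thm:approx}. Otherwise, after relabeling, we can write $x=(x_1,y)$ and $\Delta(x)=b\,(x_1-\theta(y))$, where $b=\beta_{2,1}-\beta_{1,1}>0$ and $\theta$ is affine.

\begin{theorem}\label{thm:limit}
If $\beta_1\ne\beta_2$, then $R(\pi)=O(1/n)$ for every design. Suppose also that, for almost every $y$, the function $f(\cdot,y)$ has one-sided limits at $\theta(y)$, and let $\bar f(y)$ be their average. Then
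\begin{equation}\label{eq:limit}
\lim_{n\to\infty}nR(\pi)=\frac1{2b}\int_{[0,1]^{p-1}}V(\theta(y),y)\,\bar f(y)\,dy .
\end{equation}
\end{theorem}

For $p=1$ there is no integral over $y$. Formula \eqref{eq:limit} gives Theorems 4.4 and 4.5 of ARP, whose proofs tacitly take $f$ to be continuous at the crossing, so that $\bar f(y)=f(\theta(y),y)$. The main theorem requires no continuity.

\begin{theorem}\label{thm:main}
Let $K=2$ and let $p$ be arbitrary.
\begin{itemize}
\item[(i)] Every design satisfies $\liminf_n n[R(\pi)-R(\pi^0)]\ge0$. In particular, $\pi^0$ minimizes $\lim_n nR(\pi)$ whenever these limits exist.
\item[(ii)] For every $\eta>0$ there is $C$ such that, for all $n\ge2$ and all designs with $\nu_1,\nu_2\ge\eta$,
\begin{equation}\label{eq:main}
R(\pi)\ge R(\pi^0)-\frac{C\log n}{n^{3/2}} .
\end{equation}
\item[(iii)] If $\liminf_n nR(\pi^0)>0$, then \eqref{eq:main} holds for all $n\ge2$ and all designs with a single constant $C$.
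\end{itemize}
\end{theorem}

Parts (i) and (ii) are what the argument of ARP establishes, with $\log n$ in place of $n^\epsilon$. They follow at once from Theorem \ref{thm:approx} and Lemma \ref{lem:V}. Part (iii) also covers designs that change with $n$ and leave one arm almost empty. Its hypothesis holds, for example, when $f$ is positive and continuous on the cube and each treatment is strictly better somewhere in it.

\subsection{A counterexample}

If $R(\pi^0)=O(n^{-3/2}\log n)$, then \eqref{eq:main} is trivially uniform. Between this case and that of part (iii), a design with a very small arm can profit from skewness of the errors.

\begin{proposition}\label{prop:counter}
There is a model with $p=1$, a continuous density and centered exponential errors in which, for infinitely many $n$, some design satisfies
\[
R(\pi)\le R(\pi^0)-\frac1{n^{5/4}\log n}.
\]
\end{proposition}

Thus, for $\epsilon<1/4$, the bound $Cn^{-3/2+\epsilon}$ cannot be uniform over all designs without some condition on the model. The proposition is not used in any other proof.

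\section{The case of $K$ treatments and one covariate}\label{sec:K}

Let $p=1$, and suppose that $T_k$ is the unique best treatment on $(\theta_{k-1},\theta_k)$, where $0=\theta_0<\cdots<\theta_K=1$. Near the origin, $L$ is then exactly a sum of two-treatment losses. This gives Theorem 5.2 of ARP.

\begin{theorem}\label{thm:K}
Let $V_k(x):=z^\top(\Sigma_k+\Sigma_{k+1})z$. If $f$ is continuous at $\theta_1,\ldots,\theta_{K-1}$, then
\[
\lim_{n\to\infty}nR(\pi)=\sum_{k=1}^{K-1}\frac{V_k(\theta_k)f(\theta_k)}{2(\beta_{k+1}-\beta_k)} .
\]
\end{theorem}

\section{Discussion}\label{sec:discussion}

For a single patient the loss is a discontinuous function of the estimates, which is why a pointwise analysis calls for the Berry--Esseen theorem. Averaging over patients removes the discontinuity. Tail bounds are unnecessary because the loss is bounded, so that a cubic error bound valid near the origin is automatically valid everywhere.

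The logarithm in our bounds comes only from Lemma \ref{lem:clt}. It can be removed by a deeper result. Under a fourth moment, \citet{Bonis} shows that $W$ and $Z$ can be coupled with $E|W-Z|^2=O(1/n)$, and the Cauchy--Schwarz inequality then gives the lemma with rate $n^{-1/2}$. We have kept the logarithm in order to keep the proof elementary.

\section{Appendix: Proofs}

\subsubsection*{Proof of Lemma \ref{lem:slab}}
Write $a=(a_0,\ldots,a_p)$ and $m=\max_{j\ge1}|a_j|$. If $|a_0|\le2pm$, then $|a|\le3pm$, and integrating first over a coordinate with $|a_j|=m$ bounds the probability by $2t\sup f/m$. If $|a_0|>2pm$, then $|a^\top z|\ge|a_0|/2\ge|a|/3$ on the cube, so the probability is at most $3t/|a|$. This proves the first claim. For a unit vector $a$ it gives $a^\top A_ka\ge t^2(\nu_k-C_0t)$, and we take $t=\nu_k/(2C_0)$. \qed

\subsubsection*{Proof of Lemma \ref{lem:lip}}
Choose $r\in(0,1]$ with $4r\le|\gamma_k-\gamma_l|$ whenever $\gamma_k\ne\gamma_l$. We have $L(v)-L(u)=E[g_{\delta_u(X)}(X)-g_{\delta_v(X)}(X)]$. Consider the event $\{\delta_u(X)=k,\ \delta_v(X)=l\}$, on which the integrand is $a^\top z$ with $a=\gamma_k-\gamma_l$. We may assume $a\neq0$. On this event
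\[
(a+v_k-v_l)^\top z\le0\le(a+u_k-u_l)^\top z ,
\]
and since $z$ is bounded, it follows that
\[
|a^\top z|\le C(|u|+|v|)\qquad\text{and}\qquad|(a+u_k-u_l)^\top z|\le C|u-v| .
\]
The first inequality bounds the integrand. By the second and Lemma \ref{lem:slab}, the event has probability at most $C|u-v|$, because $|a+u_k-u_l|\ge|a|/2$. Summing over $k$ and $l$ gives \eqref{eq:lip}. \qed

\subsubsection*{Proof of Lemma \ref{lem:clt}}
Let $h_j(w)=Eh(w+\sqrt{j/n}\,Z)$ and $W_j=n^{-1/2}\sum_{i>j+1}\xi_i$, so that $E|W_j|\le\sqrt d$. Replacing the $\xi_i$ by normal vectors one at a time gives
\[
Eh(W)-Eh(Z)=\sum_{j=0}^{n-1}D_j,\qquad D_j=Eh_j\Big(W_j+\frac{\xi_{j+1}}{\sqrt n}\Big)-Eh_j\Big(W_j+\frac Z{\sqrt n}\Big).
\]
The hypothesis on $h=h_0$ gives $|D_0|\le C_d/\sqrt n$. For $j\ge1$, let $\tau=\sqrt{j/n}\le1$, let $\varphi$ be the density of $Z$, and let $\partial^3$ be any third-order partial derivative. Differentiating the normal kernel and using $\int\partial^3\varphi=0$, we get
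\[
|\partial^3h_j(w)|=\tau^{-3}\left|\int[h(w+\tau y)-h(w)]\,\partial^3\varphi(y)\,dy\right|\le\frac{C_d(1+|w|)}{\tau^2}.
\]
Expand both terms of $D_j$ about $W_j$. The terms of order at most two cancel, because $\xi_{j+1}$ and $Z$ are independent of $W_j$ and have the same mean and covariance. The third-order remainders give
\[
|D_j|\le C_d\,\tau^{-2}n^{-3/2}E|\xi_1|^4=\frac{C_d\,E|\xi_1|^4}{j\sqrt n}.
\]
Summing over $j$ completes the proof. \qed

\subsubsection*{Proof of Theorem \ref{thm:approx}}
Let $\widetilde L$ be $L$ composed with the projection onto the ball $\{|u|\le r\}$. The projection increases neither norms nor distances, so $\widetilde L$ satisfies \eqref{eq:lip} on all of $\R^d$.

Let $z_i=z(X_i)$, and let $\one_{ik}$ indicate that subject $i$ receives $T_k$. The vectors
\[
\xi_i=\big(\sigma_k^{-1}A_k^{-1/2}z_i\,\ve_i\one_{ik}\big)_{k=1}^K
\]
are iid with mean zero and identity covariance. By \eqref{eq:model} and Lemma \ref{lem:slab}, $E|\xi_1|^4\le C$ and $|\Sigma|\le C$. Put $S=\Sigma^{1/2}W/\sqrt n$, with $W$ as in Lemma \ref{lem:clt}, and let $B$ be block diagonal with blocks $I-n^{-1}\sum_i\one_{ik}A_k^{-1}z_iz_i^\top$. The normal equations for the error $U=(\widehat\gamma_k-\gamma_k)_{k=1}^K$ read
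\[
(I-B)U=S .
\]
The entries of $S$ and $B$ are averages of $n$ iid centered variables with bounded fourth moments. Hence $\rho:=|S|+|B|$ satisfies $E\rho^4\le Cn^{-2}$, and so $E\rho^3\le Cn^{-3/2}$.

Let $\Lambda$ be the expected loss given the trial data, so that $R(\pi)=E\Lambda$. We claim that, for every sample,
\begin{equation}\label{eq:cubic}
|\Lambda-\widetilde L(S)|\le C\rho^3 .
\end{equation}
If $\rho>r/2$, this holds because the left side is bounded. If $\rho\le r/2$, then $I-B$ is invertible, $|U|\le2\rho\le r$ and $|U-S|=|BU|\le2\rho^2$. Thus $\Lambda=\widetilde L(U)$, and \eqref{eq:lip} gives \eqref{eq:cubic}.

Next, \eqref{eq:lip} shows that $h(w)=n\widetilde L(\Sigma^{1/2}w/\sqrt n)$ satisfies the hypothesis of Lemma \ref{lem:clt} up to a constant factor. Therefore
\[
|E\widetilde L(S)-E\widetilde L(G)|\le Cn^{-3/2}\log n .
\]
Finally, $\widetilde L-L$ is bounded and vanishes on the ball, so $|E\widetilde L(G)-R_I(\pi)|\le CE|G|^3\le Cn^{-3/2}$. Adding these two bounds to the expectation of \eqref{eq:cubic} proves the theorem. \qed

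\subsubsection*{Proof of Lemma \ref{lem:V}}
The matrix $Q=A_1+A_2=E[z(X)z(X)^\top]$ does not depend on the design. For every vector $w$, completing the square gives the standard inequality
\[
\sigma_k^2\,z^\top A_k^{-1}z\ge2\sigma_k\,w^\top z-w^\top A_kw .
\]
Sum over $k=1,2$ with $w=(\sigma_1+\sigma_2)Q^{-1}z$ to get $V(x)\ge(\sigma_1+\sigma_2)^2z^\top Q^{-1}z$. Under $\pi^0$ we have $A_k=\pi_k^0Q$, and equality holds. The integrand in \eqref{eq:RI} is nondecreasing in $V(x)$. \qed

\subsubsection*{Proof of Theorem \ref{thm:limit}}
Substituting $x=x_n(s,y):=\big(\theta(y)+s/(b\sqrt n),\,y\big)$ in \eqref{eq:RI} gives
\[
nR_I(\pi)=\frac1b\int_{[0,1]^{p-1}}\int_\R|s|\,\Phi\left(-\frac{|s|}{\sqrt{V(x_n)}}\right)f(x_n)\,ds\,dy .
\]
The integrand is at most $C|s|\Phi(-|s|/C)$, so $nR_I(\pi)$ is bounded. Dominated convergence and the identity $\int_0^\infty s\,\Phi(-s/\sqrt v)\,ds=v/4$ give the limit in \eqref{eq:limit}. Theorem \ref{thm:approx} transfers both conclusions to $R(\pi)$. \qed

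\subsubsection*{Proof of Theorem \ref{thm:main}, parts (i) and (ii)}
Apply Theorem \ref{thm:approx} to $\pi$ and to $\pi^0$, and use $R_I(\pi)\ge R_I(\pi^0)$ from Lemma \ref{lem:V}. This gives (ii), which implies (i). \qed

\subsubsection*{Proof of Theorem \ref{thm:main}, part (iii)}
We show that a design with a small arm is no better than $\pi^0$. Let $H(t)=E[\,|\Delta(X)|\one\{|\Delta(X)|\le t\}]$. The hypothesis excludes $\beta_1=\beta_2$, so $\Delta(X)$ has a bounded density. Use \eqref{eq:RI} with sample size $N$, and the bound $\Phi(-s)\le s^{-3}$ where $|\Delta|>t$. By the hypothesis and Theorem \ref{thm:approx}, there are $\lambda,C_1>0$ such that for all large $N$ and all $t>0$,
\[
\lambda/N\le R_I(\pi^0)\le H(t)+C_1N^{-3/2}/t .
\]
Taking $N=\lceil(2C_1/(\lambda t))^2\rceil$ shows that $H(t)\ge\lambda/(2N)\ge c_1t^2$ for some $c_1>0$ and all small $t$.

Now suppose that $\nu_k<\eta$. By Markov's inequality, arm $k$ has at most $2\eta n$ subjects with probability at least $1/2$. Condition on covariates and allocations for which this happens and both design matrices are nonsingular. For fixed $x$, the error $e=\widehat g_2(x)-\widehat g_1(x)-\Delta(x)$ is a weighted sum of the independent centered variables $\ve_i$. The weights in arm $k$ add up to $\pm1$, because the regression has an intercept. With $\sigma=\min(\sigma_1,\sigma_2)$, the Cauchy--Schwarz inequality and \eqref{eq:model} give
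\[
s^2:=Ee^2\ge\frac{\sigma^2}{2\eta n},\qquad Ee^4\le\kappa s^4 .
\]
We apply the Paley--Zygmund argument. Put $c=1/(4\sqrt\kappa)$. H\"older's inequality gives $E|e|\ge4cs$, and since $Ee=0$,
\[
2cs\le E\max(\pm e,0)\le cs+s\,P(\pm e>cs)^{1/2}.
\]
So $P(\pm e>cs)\ge c^2$ for both signs. Hence the wrong treatment is chosen with conditional probability at least $c^2$ whenever $0<|\Delta(x)|\le t_n:=c\sigma/\sqrt{2\eta n}$. The same is true if a design matrix is singular, since that probability is then $1/2$. Therefore, for $n\ge n_0(\eta)$,
\[
R(\pi)\ge\frac{c^2}2H(t_n)\ge\frac{c_1c^4\sigma^2}{4\eta n}.
\]
As $R(\pi^0)=O(1/n)$, we can fix $\eta$ so small that the right side exceeds $R(\pi^0)$. Designs with $\nu_1,\nu_2\ge\eta$ are covered by (ii), and the finitely many $n<n_0$ by enlarging $C$. \qed

\subsubsection*{Proof of Proposition \ref{prop:counter}}
After an affine change of variable we may let $X$ range over $[-1,1]$. Take $g_1(x)=0$, $g_2(x)=x$, and $\ve+1$ standard exponential in both arms, independent of $X$. For $j\ge1$ let $m_j=2^{24^j}$, $a_j=m_j^{-6}$ and $I_j=[a_j,2a_j]$. Let $f$ be a continuous density that is positive at $\pm1$, is a tent of height $2/j$ on each $I_j$, and vanishes elsewhere in $[-1/2,1/2]$.

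Fix a large $j$, and write $m=m_j$, $a=a_j$, $n=m^{10}$ and $J=\int_{I_j}xf(x)\,dx\ge a^2/j$. Since $a\sqrt n=1/m$, formula \eqref{eq:RI} and Theorem \ref{thm:approx} give
\begin{equation}\label{eq:neyman}
R(\pi^0)\ge(1/2-C/m)J-Cn^{-3/2}\log n .
\end{equation}

Let $\pi_1$ vanish outside $I_j$ and $[1-a,1]$, and choose it so that each of these intervals sends $m$ subjects to $T_1$ on average. This is possible because both have probability greater than $m/n$. Let $N,N'$ be the actual numbers of such subjects, and $\bar\ve,\bar\ve'$ their mean errors. Outside an event of probability $O(n^{-2})$,
\[
\frac m2\le N,N'\le2m,\qquad\max_i|\ve_i|\le m,\qquad|\bar\ve|,|\bar\ve'|\le m^{-1/3},\qquad\sup_{[-1,1]}|\widehat g_2-g_2|\le m^{-4}.
\]
Each bound follows from Markov's inequality with a high moment. For the last one, apply the estimate $|U|\le2\rho$ from the proof of Theorem \ref{thm:approx} to arm 2 alone. Here $\nu_2\ge1/2$, $E\rho^q\le C_qn^{-q/2}$ for every $q$, and $m^{-4}=n^{-2/5}$.

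Assume these bounds, and move the covariates in arm 1 to the nearer of $0$ and $1$. This changes the normal equations, divided by $m$, by $O(am)=O(m^{-5})$, and the new matrix has a bounded inverse. Hence
\[
\widehat g_1(x)=(1-x)\bar\ve+x\bar\ve'+O(m^{-5}).
\]
It follows that no mistake is made where $|x|\ge a_{j-1}=m^{-1/4}$, and that a mistake in $I_j$ requires $\bar\ve\ge-2m^{-4}$. The intervals $I_i$ with $i>j$ contribute at most $2a_{j+1}\le n^{-2}$ to the regret.

For iid nonlattice variables with mean zero, variance one and third moment $\mu_3$, the Edgeworth expansion \citep[Section XVI.4, Theorem 1]{Feller} states that, uniformly in $t$,
\[
P(\sqrt N\bar\ve\le t)=\Phi(t)+\frac{\mu_3(1-t^2)\Phi'(t)}{6\sqrt N}+o(N^{-1/2}).
\]
Here $\mu_3=2$. Given $N\in[m/2,2m]$, we thus have $P(\bar\ve\ge-2m^{-4})\le1/2-c_2/\sqrt m$ for some $c_2>0$, and so
\[
R(\pi)\le(1/2-c_2/\sqrt m)J+O(n^{-2}).
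\]
Compare this with \eqref{eq:neyman}, using $J/\sqrt m\ge n^{-5/4}/j$ and $j=o(\log n)$. \qed

\subsubsection*{Proof of Theorem \ref{thm:K}}
The assumptions imply $\beta_1<\cdots<\beta_K$. For small $u$, the lines $g_k^u=(\gamma_k+u_k)^\top z$ still have increasing slopes, and the crossing points of consecutive lines are still in increasing order. Hence
\[
g_{\delta_u}=g_1+\sum_{k=1}^{K-1}(g_{k+1}-g_k)\one\{g^u_{k+1}>g^u_k\}.
\]
Subtracting this from the same identity at $u=0$ and integrating gives $L(u)=\sum_kL_k(u)$, where $L_k$ is the loss in choosing between $T_k$ and $T_{k+1}$ only. Both sides are bounded, so they differ by at most $C|u|^3$ for all $u$. Therefore $R_I(\pi)=\sum_kEL_k(G)+O(n^{-3/2})$. Each $EL_k(G)$ is given by \eqref{eq:RI} with $\Delta=g_{k+1}-g_k$ and $V=V_k$. The computation in the proof of Theorem \ref{thm:limit}, followed by Theorem \ref{thm:approx}, gives the result. \qed

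\end{document}
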